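\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{retheorem}[1]{\par\noindent\textbf{Theorem \ref{#1}.}\itshape}{\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}

\title{A Short Counting Proof Of Domain Generalization\\ For Linear Set Valued Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Domain Generalization (DG), a predictor is trained on several distributions and used on a new one. Tsibulsky, Nevo and Shalit proved that, for conditionally Gaussian domains with proportional covariances, every linear set-valued predictor that meets a recall target on enough training domains also meets it on most unseen domains. Their proof rests on the sharp form of the Vapnik--Chervonenkis (VC) theorem. We give a self-contained proof of about one page, which uses no VC-dimension, no concentration inequality and no Gaussian computation. The idea is to draw a few extra domains, ask that the predictor fail on all of them, and count. The proof covers every location--scale family, and it lowers the dependence on the number of labels and on the inverse accuracy from quadratic to nearly linear.
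\end{abstract}

\section{Introduction}

A model fitted to data from a few patients or hospitals will eventually be used on others, whose data are distributed differently. One way to protect against such shifts is to predict a set of labels, and to require high recall for every label in every training domain. This is useful only if the requirement carries over to domains that were not seen in training.

\citet{tns} showed that it does for linear predictors on conditionally Gaussian domains whose covariances, for each label, agree up to scale. Their main generalization guarantee, Theorem 3.7 of their paper, says that with $K$ labels and $d$ features, a number of training domains of order
\begin{equation}\label{eq:old}
\frac{K^2\,(d+\log(K/\delta))}{\epsilon^2}
\end{equation}
suffices. That is, with probability higher than $1-\delta$, every linear predictor that meets the target on all training domains misses it on at most an $\epsilon$ fraction of new domains. They deduce this from uniform convergence at the optimal VC rate, a much deeper result than the statement needs.

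We argue directly. A predictor that fails on more than an $\epsilon$ fraction of domains fails on \emph{all} of $t$ extra domains with probability at least $\epsilon^t$. If it also passes the training domains, then it fails on exactly the last $t$ of the $n$ domains drawn. By symmetry, any of the $\binom nt$ sets of $t$ positions is as likely as the last $t$ to be singled out by some predictor. Linear predictors can single out only a few sets, so this event must be rare.

The paper is organized as follows.
In \textbf{Section \ref{sec:setting}} we recall the framework and discuss earlier work.\\
In \textbf{Section \ref{sec:bounds}} we state the bound, check that it contains \eqref{eq:old}, and compare the proofs.\\
In \textbf{Appendix \ref{app:proofs}} we give the complete proofs.

\section{Set Valued Learning Across Domains}\label{sec:setting}

\subsection{Problem Setting}

We use the framework of \citet{tns}. Features lie in $\R^d$, $d\ge1$, and labels lie in a set $\Y$ of size $K$. Each domain $e\in\mathcal E$ has a distribution $P_e$ on $\R^d\times\Y$. The training domains are independent draws from an arbitrary distribution $D$ on $\mathcal E$. A \emph{linear set-valued predictor} has the form
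\[
h(x)=\{y\in\Y:\ \theta_y^Tx+b_y\ge0\},\qquad \theta_y\in\R^d,\ b_y\in\R .
\]
Predictors without offsets are the special case $b_y=0$. Logarithms are natural, and $[n]=\{1,\dots,n\}$.

\subsection{Learning Objective}

Fix a threshold $\gamma\in(0,1]$. We say that $h$ \emph{fails} on $e$ if
\[
\mathcal L_{recall}(h,e)=\max_{y\in\Y}P_e[y\notin h(X)\mid Y=y]\ \ge\ \gamma,
\]
and that it \emph{passes} $e$ otherwise. For other values of $\gamma$, predictors always fail or always pass, and there is nothing to prove. The objective is to control
\[
R(h)=P_{e\sim D}[h\text{ fails on }e],
\]
which \citet{tns} write as $\mathbb E_{e\sim D}[\mathbf 1_{\mathcal L_{recall},\gamma}(h,e)]$.

Given domains $e_1,\dots,e_n$, not necessarily distinct, we call $T\subseteq[n]$ a \emph{failure set} if $T=\{i: h\text{ fails on }e_i\}$ for some linear $h$.\footnote{We assume that the finitely many real parameters describing a domain in Section \ref{sec:bounds} are random variables under $D$. The events we use, of the form ``some linear $h$ satisfies \dots'', are then projections of Borel sets, and hence measurable for the completed product measure.}

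\subsection{Related Work}

The closest work is \citet{tns}. From it we keep the idea of representing a domain by its mean and scale, so that the recall condition becomes a linear inequality. They obtain that inequality from the normal distribution function, and we obtain it from monotonicity alone. We use none of their lemmas or theorems. For general domain families, \citet{dhs} characterize the number of domains needed by a shattering dimension with a margin.

Adding a ghost sample and appealing to symmetry goes back to \citet{vc}. It underlies the $\epsilon$-net theorem \citep{hw,behw}, whose constants were improved using ghost samples of unequal size \citep{kpw,sab}. These proofs use a binomial tail or median estimate to show that about an $\epsilon$ fraction of the ghost points are errors. Our Lemma \ref{lem:sample} is a variant in which all of them must be errors, so no such estimate is needed.

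Reading a $t$-th power as the probability of an event about $t$ fresh points is also a known device. It appears for random convex hulls \citep{efron,buchta} and for sampled convex programs \citep{cg}. \citet{rz} use it to analyze majority votes, taking the $\epsilon$-net theorem as an input. Finally, the induction in Lemma \ref{lem:count} is Schl\"afli's classical recurrence for hyperplane arrangements \citep[see][]{cover}, combined with the usual generating-function bound on its solution. Our contribution is to arrange these elementary ideas so that nothing else is required.

\section{Generalization Bounds}\label{sec:bounds}

\subsection{Location--Scale Domains}

We call $\mathcal E$ a \emph{location--scale family} if for each label $y$ there is a random vector $\xi_y\in\R^d$, whose law does not depend on the domain, such that under every $P_e$
\[
[X\mid Y=y]\ \sim\ \mu_{e,y}+s_{e,y}\,\xi_y,\qquad \mu_{e,y}\in\R^d,\ s_{e,y}\ge0 .
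\]
The law of $\xi_y$ is arbitrary. In particular, it may be degenerate or have atoms.

\begin{theorem}\label{thm:main}
Let $\mathcal E$ be a location--scale family, let $\epsilon,\delta\in(0,1)$, and put
\[
r=\lceil 8/\epsilon\rceil,\qquad t=\big\lceil K(d+2)\log(rK)+\log(1/\delta)\big\rceil .
\]
For any $D$, if at least $rt$ training domains are drawn, then with probability higher than $1-\delta$ every linear $h$ that passes all of them has $R(h)\le\epsilon$.
\end{theorem}

Appendix \ref{app:main} contains the proof. The number of domains is
\[
rt=O\Big(\frac{Kd\log(2K/\epsilon)+\log(1/\delta)}{\epsilon}\Big).
\]

Theorem \ref{thm:main} contains Theorem 3.7 of \citet{tns} at full strength. Their assumption is $[X\mid Y=y]\sim N(\mu_{e,y},\sigma_{e,y}\Sigma_y)$, which is the case $\xi_y\sim N(0,\Sigma_y)$ and $s_{e,y}=\sqrt{\sigma_{e,y}}$.\footnote{We may assume $\Sigma_y\succeq0$ and $\sigma_{e,y}\ge0$: replace $\Sigma_y$ by a nonzero covariance that occurs for the label $y$, or take everything to be zero if there is none.} As for the sample size, $r\le9/\epsilon$ and $\log(9K/\epsilon)\le2.2K/\epsilon$, so $t\le 8K^2d/\epsilon+\log(1/\delta)$. Hence
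\[
rt\ \le\ \frac{72\,K^2\,(d+\log(K/\delta))}{\epsilon^2},
\]
which is \eqref{eq:old} with an explicit constant.

\subsection{Comparison With The VC Argument}

The proof of \citet{tns} bounds a VC-dimension for each label, transfers the classical uniform convergence theorem from examples to domains (their Theorem 3.4), and takes a union bound over labels. Most of the work lies in the cited classical theorem. Its logarithm-free rate comes from symmetrization, covering numbers and chaining; see \citet{talagrand}, and \citet{ahmw} for a recent account.

The shortest alternative we know from standard tools is to cite the $\epsilon$-net theorem instead, which also improves the rate. Written out, that route needs a binomial estimate for the ghost sample, a random-swap estimate for each fixed error pattern, a bound on the growth function, and the solution of an inequality of the form $m\ge A\log m+B$.

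In our proof, the whole probabilistic argument is the double count
\[
\binom nt\,\epsilon^t\cdot P\big[\text{some $h$ with $R(h)>\epsilon$ passes $n-t$ domains}\big]
\ \le\ \mathbb E\big[\text{number of failure sets}\big].
\]
This replaces both probability estimates. The right side is bounded by one induction, for all labels at once, without shattering or the Sauer--Shelah lemma. That bound is a constant times $\exp(t)$, so the sample size can be read off directly.

\subsection{Removing The Restriction On Covariances}

\citet{tns} point to proportional covariances as a limitation of their theorem, and give experimental evidence that the assumption can be dropped. The same double count confirms this. The extension is not needed for Theorem \ref{thm:main}, and unlike that theorem it relies on a substantial outside result, a bound on sign patterns of polynomials.

\begin{theorem}\label{thm:cov}
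Let $0<\gamma<1$, and suppose that $[X\mid Y=y]\sim N(\mu_{e,y},\Sigma_{e,y})$ under $P_e$, with arbitrary covariances. Then the conclusion of Theorem \ref{thm:main} holds with the same $r$ and with $t=\lceil K(d+1)\log(300rK)+\log(1/\delta)\rceil$.
\end{theorem}

Appendix \ref{app:cov} contains the proof. Like the original theorem, both results concern the true recall in each training domain. Estimating that recall from finitely many examples is a separate step.

\appendix

\section{Proofs Of The Generalization Bounds}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{retheorem}{thm:main}
Let $\mathcal E$ be a location--scale family, $\epsilon,\delta\in(0,1)$, $r=\lceil 8/\epsilon\rceil$ and $t=\lceil K(d+2)\log(rK)+\log(1/\delta)\rceil$. For any $D$, if at least $rt$ training domains are drawn, then with probability higher than $1-\delta$ every linear $h$ that passes all of them has $R(h)\le\epsilon$.
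\end{retheorem}

We first reduce the claim to counting failure sets. We then describe these sets by linear inequalities, and count them.

\begin{lemma}\label{lem:sample}
Let $1\le t<n$, and suppose that every sequence of $n$ domains has at most $N$ failure sets. Let $\beta$ be the probability that some linear $h$ with $R(h)>\epsilon$ passes all of $n-t$ independent draws from $D$. Then $\beta\le N\,(n\epsilon/t)^{-t}$.
\end{lemma}

\begin{proof}
Draw $e_1,\dots,e_n$ independently from $D$, and condition on the first $n-t$. If some $h$ with $R(h)>\epsilon$ passes them, that $h$ fails on all of the last $t$ with probability $R(h)^t\ge\epsilon^t$. So $\{n-t+1,\dots,n\}$ is a failure set with probability at least $\beta\epsilon^t$. By symmetry, the same holds for every $t$-element subset of $[n]$. Summing over these subsets gives $\binom nt\beta\epsilon^t\le N$, and $\binom nt\ge(n/t)^t$.
\end{proof}

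\begin{lemma}\label{lem:lift}
Fix $e_1,\dots,e_n$ in a location--scale family, and let $z_{i,y}=(\mu_{e_i,y},1,s_{e_i,y})\in\R^{d+2}$. For every linear $h$ there are vectors $w_y\in\R^{d+2}$ such that, for all $i\in[n]$,
\[
h\text{ fails on }e_i\iff w_y^Tz_{i,y}<0\ \text{ for some }y\in\Y .
\]
\end{lemma}

\begin{proof}
Fix $y$, and write $u_i=\theta_y^T\mu_{e_i,y}+b_y$ and $s_i=s_{e_i,y}$. The probability of missing $y$ in domain $e_i$ is
\[
\ell_i=P_{e_i}[y\notin h(X)\mid Y=y]=P[u_i+s_i\,\theta_y^T\xi_y<0].
\]
Among the indices with $s_i>0$, this is a nonincreasing function of $u_i/s_i$. There are finitely many such ratios, so some $q\in\R$ lies above those with $\ell_i\ge\gamma$ and below the others. That is,
\[
\ell_i\ge\gamma\iff u_i-qs_i<0 .
\]
This also holds when $s_i=0$, since then $\ell_i=\mathbf 1[u_i<0]$. Take $w_y=(\theta_y,b_y,-q)$.
\end{proof}

\begin{lemma}\label{lem:count}
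Let $f_1,\dots,f_p$ be linear functionals on a real vector space of dimension $k$, and let $a\ge1$. As $w$ ranges over the space, the pattern $(\mathbf 1[f_j(w)<0])_{j\in[p]}$ takes at most $a^k(1+1/a)^p$ values.
\end{lemma}

\begin{proof}
We use induction on $p$, for all $k$ at once. The case $p=0$ is clear, and $f_p=0$ adds no patterns, so assume $f_p\ne0$. Each pattern of $f_1,\dots,f_{p-1}$ is attained on a convex set, and has one or two extensions. If it has two, that set contains a point with $f_p<0$ and a point with $f_p\ge0$, so it meets $\ker f_p$. Applying the induction hypothesis to the whole space and to $\ker f_p$ bounds the number of patterns by
\[
a^k(1+1/a)^{p-1}+a^{k-1}(1+1/a)^{p-1}=a^k(1+1/a)^p .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $n=rt$ and $k=K(d+2)$. By Lemma \ref{lem:lift}, each failure set of $e_1,\dots,e_n$ is determined by a pattern of the $nK$ functionals $w\mapsto w_y^Tz_{i,y}$, where $w=(w_y)_{y\in\Y}\in\R^k$. By Lemma \ref{lem:count} with $a=rK$, the number of failure sets is at most
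\[
(rK)^k\Big(1+\frac1{rK}\Big)^{rKt}\le(rK)^k\exp(t).
\]
Since $n\epsilon/t=r\epsilon\ge8>\exp(2)$, Lemma \ref{lem:sample} gives
\[
\beta<(rK)^k\exp(-t)\le\delta .
\]
A predictor that passes all training domains passes the first $n-t$ of them, so the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cov}}\label{app:cov}

\begin{retheorem}{thm:cov}
For $0<\gamma<1$ and conditionally Gaussian domains with arbitrary covariances, the conclusion of Theorem \ref{thm:main} holds with the same $r$ and with $t=\lceil K(d+1)\log(300rK)+\log(1/\delta)\rceil$.
\end{retheorem}

Following the method of \citet{gj}, we count with the sign-pattern bound of \citet{warren} and \citet{pr}. We need its quadratic case, in the form given by \citet[Theorem 6.2.1]{matousek}: for $p\ge k\ge2$, any $p$ real polynomials of degree at most $2$ in $k$ variables attain at most $(100p/k)^k$ sign vectors in $\{-,0,+\}^p$.

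\begin{proof}
Let $n=rt$, $k=K(d+1)$ and $c=\Phi^{-1}(\gamma)$, where $\Phi$ is the standard normal distribution function. For a domain $e_i$ and a label $y$, put $u=\theta_y^T\mu_{e_i,y}+b_y$ and $v=\theta_y^T\Sigma_{e_i,y}\theta_y$. The probability of missing $y$ is at least $\gamma$ exactly when
\[
\big(v>0\ \text{ and }\ u+c\sqrt v\le0\big)\quad\text{or}\quad\big(v=0\ \text{ and }\ u<0\big).
\]
This condition is determined by the signs of $u$, $v$ and $u^2-c^2v$. Each failure set is therefore determined by the signs of $3nK\ge k$ polynomials of degree at most $2$ in the $k$ parameters of $h$. So the number of failure sets is at most
\[
(300nK/k)^k=(300rK)^k\,(t/k)^k\le(300rK)^k\exp(t).
\]
Lemma \ref{lem:sample} gives $\beta<(300rK)^k\exp(-t)\le\delta$, as before.
\end{proof}

\end{document}
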